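# A Short Proof that Associative Memories Accelerate Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor search can be accelerated by dividing a database into classes, storing each class in an associative memory, and searching only the class that responds most strongly to the query. Gripon, Löwe and Vermet stated two theorems on the reliability of this method, one for uniform ±1 patterns and one for sparse 0-1 patterns. We treat both models with one elementary lemma. For ±1 patterns it proves their theorem in a few lines, without case distinction and with the optimal constant 1/4 in place of 1/8. Their theorem for sparse patterns is false as stated. We prove a corrected version, which is optimal up to a factor 2 in the logarithm of the number of classes.

## 1. Introduction

Finding the closest match to a query among $n$ vectors of dimension $d$ takes about $nd$ operations if every vector is inspected. To save work, one may divide the vectors into $q$ classes of size $k$, give each class a score, and inspect only the best class. A convenient score is the sum of the squared overlaps with the query, because an associative memory evaluates it at a cost independent of $k$. Large classes make the search fast, but their noise may hide the vector one is looking for.

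Gripon, Löwe and Vermet [5] studied this trade-off for random patterns. For a query that belongs to the database and for $d\ll k\ll d^2$, they state that the method beats exhaustive search and has vanishing error probability in two situations.

* **(S)** [5, Theorem 3.1] The coordinates are i.i.d. Bernoulli variables with mean $c/d$, where $c\to\infty$ and $c/d\to0$, and $qe^{-d^2/(32k)}\to0$.
* **(D)** [5, Theorem 4.1] The coordinates are i.i.d. uniform signs. Moreover $qe^{-d^2/(8k)}\to0$ in the regime $d^4\ll k^3$, and $qe^{-d^2/k^{5/4}}\to0$ in the regime $k\le Cd^{4/3}$.

Their proofs compare the correct class with each competitor and add up the error probabilities. The fluctuations of the correct class are thus paid for $q$ times, so both tails of a score need exponential bounds. Most of the proof of (D) is spent on the lower tail, with a complex Gaussian integral, a truncation and auxiliary sequences. The optimization that follows has two regimes.

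In this note we compare all scores with one threshold, placed just below the mean score of the correct class. The lower tail is then paid for only once, and Chebyshev's inequality suffices. None of the steps just listed is needed, and the exponent doubles. Lemma 3.2 and the proof of Theorem 4.1, with the operation count (1), form a complete proof of a stronger form of (D).

Statement (S) cannot be proved as it stands: it fails for every admissible sequence $c$, however fast $c/d$ tends to zero. We prove a corrected version from the same lemma, with a binomial tail estimate in place of the Lindeberg replacement argument of [5].

Section 3 treats sparse patterns and Section 4 dense ones. Section 5, which these proofs do not use, contains the counterexamples to (S) and shows that our conditions are tight.

## 2. Related work

The search method goes back to Yu, Gripon, Jiang and Jégou [8]. The models, the operation count and the statements considered here are those of [5], and we know of no other proof of (D).

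Our tools are classical. Bogacz, Brown and Giraud-Carrier [3] decide whether a pattern is stored by thresholding its Hopfield energy, and find a capacity of order $d^2$ by a signal-to-noise analysis. Iscen et al. [6] analyze a threshold test for linear class scores by normal approximation. A threshold is also mentioned in the introduction of [5], though not used in its proofs. Separating a target from its competitors in this way is a standard device; see [4] for a recent use with linear associative memories.

The Gaussian bound (5), whose one-line proof we include, appears in [5] and earlier in work on random projections [1]. The Taylor bound (4) is standard for sums with heavy tails, see [7] and [2, Lemma 4]. The competition between many small summands and one large summand, which explains the minimum in Theorem 3.1, is familiar from that theory.

## 3. Searching among sparse patterns

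We first fix notation for both models. The patterns $x^1,\dots,x^n$ are i.i.d. and are divided, according to their indices, into $q\ge2$ classes $\mathcal X^1,\dots,\mathcal X^q$ of size $k$. The query $x^0$ has the target $x^1\in\mathcal X^1$, and the pair $(x^0,x^1)$ is independent of the other patterns. The algorithm computes the scores
$$
s_i=\sum_{\mu:\,x^\mu\in\mathcal X^i}\langle x^0,x^\mu\rangle^2
$$
and searches a class of maximal score. As in [5], it is *asymptotically correct* if the event
$$
\mathcal E=\{\exists\, i\ge2:\ s_i\ge s_1\}
$$
has probability tending to $0$. All limits are taken as $d\to\infty$, inequalities are meant for large $d$, and $a\ll b$ means $a/b\to0$.

The memory of class $i$ is the precomputed matrix $W^i=\sum_{x^\mu\in\mathcal X^i}x^\mu(x^\mu)^{T}$. If the query has $r$ nonzero coordinates, then $s_i=\langle x^0,W^ix^0\rangle$ costs $r^2$ operations and an overlap costs $r$. The cost relative to exhaustive search is therefore
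$$
\frac{qr^2+kr}{qkr}\le\frac dk+\frac1q. \tag{1}
$$
So the algorithm is *efficient* whenever $d\ll k$: this ratio is at most $\frac12+o(1)$, and it tends to $0$ if $q\to\infty$.

Now let the coordinates be i.i.d. Bernoulli variables with mean $p=c/d$, where $c\to\infty$ and $p\to0$. Put
$$
\lambda=\frac{c^2}{d},\qquad \kappa=\frac1\lambda+6+4\lambda,\qquad A=\frac{d^2}{\kappa k},\qquad B=c\log\frac dc .
$$

**Theorem 3.1.** *In the sparse model with $x^0=x^1$, the algorithm is asymptotically correct and efficient if*

1. *$d\ll k\ll d^2/\kappa$, and*
2. *$qe^{-\gamma\min(A,B)}\to0$ for some fixed $\gamma\in(0,\frac12)$.*

We start with a lemma that holds in both models. Fix the values of $x^0$ and $x^1$ for each $d$. The target contributes the constant $\Delta=\langle x^0,x^1\rangle^2$ to $s_1$, and all other overlaps are independent copies of one random variable $X$. Write
$$
m=\mathbb EX^2,\qquad Z=X^2-m,\qquad v=\mathbb EZ^2 .
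$$

**Lemma 3.2.** *Suppose that $m\ll\Delta$ and that $t=t(d)>0$ satisfies*
$$
t\Delta\to\infty,\qquad tkv\le\Delta,\qquad \log\mathbb Ee^{tZ}\le(1+o(1))\frac{t^2v}{2}. \tag{2}
$$
*Then $\mathbb P(\mathcal E)\le o(1)+qe^{-(\frac12-o(1))t\Delta}$.*

*Proof.* Let $u=\Delta(t\Delta)^{-1/4}$ and take the threshold $h=\mathbb Es_1-u=km+(1-o(1))\Delta$. Chebyshev's inequality gives
$$
\mathbb P(s_1\le h)\le \frac{kv}{u^2}\le(t\Delta)^{-1/2}\to0 .
$$
For $i\ge2$, Markov's inequality and (2) give
$$
\mathbb P(s_i\ge h)\le e^{-t(h-km)}\big(\mathbb Ee^{tZ}\big)^k\le e^{-(1-o(1))t\Delta+(1+o(1))t\Delta/2}.
$$
On $\mathcal E$, either $s_1\le h$ or $s_i\ge h$ for some $i\ge2$. ∎

*Proof of Theorem 3.1.* Efficiency follows from (1). The number $r$ of ones in the query satisfies $\mathbb P(|r-c|>c^{2/3})\le c^{-1/3}$. It therefore suffices to treat an arbitrary fixed sequence of queries with $r\sim c$. Then $\Delta=r^2$ and $X$ is binomial with parameters $r$ and $p$.

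The factorial moments of $X$ are $f_j=r(r-1)\cdots(r-j+1)p^j\sim\lambda^j$, and $f_4-f_2^2=O(p\lambda^3)$. Hence $m=f_1+f_2\sim\lambda+\lambda^2\ll\Delta$ and
$$
v=f_1+7f_2+6f_3+f_4-(f_1+f_2)^2\sim\lambda+6\lambda^2+4\lambda^3=\kappa\lambda^2 .
$$
In particular $A\sim\Delta^2/(kv)$.

Fix $0<\varepsilon<\frac12-\gamma$ and take $t=(1-2\varepsilon)\min(A,B)/c^2$. Since $A,B\to\infty$ and $A\sim\Delta^2/(kv)$, the first two conditions in (2) hold. The bounds $t\le A/c^2=d/(k\kappa\lambda)$ and $t\le(1-2\varepsilon)B/c^2$ also give
$$
t(1+\lambda)^2\le d/k,\qquad pe^{tr}\le p^{\varepsilon}. \tag{3}
$$

It remains to check the third condition. By Taylor's formula and $\max(Z,0)\le X^2$,
$$
\mathbb Ee^{tZ}\le1+\frac{t^2}2\,\mathbb E\big[Z^2e^{tX^2}\big]. \tag{4}
$$
Split the last expectation at $L=(1+\lambda)(k/d)^{1/4}\to\infty$. By (3) we have $tL^2\to0$, so the event $\{X\le L\}$ contributes at most $(1+o(1))v$.

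For $L<j\le r$, convexity gives $e^{tj}\le1+\frac jre^{tr}$. Together with $\binom rj\le(er/j)^j$ and (3), this yields
$$
\mathbb P(X=j)\,e^{tj^2}\le\Big(\frac{erp}{j}\,e^{tj}\Big)^j\le\rho^j,\qquad \rho:=e\Big(\frac{rp}{L}+p^\varepsilon\Big).
$$
Let $\ell=\min(1,\lambda)$. Both $rp/L$ and $p=\lambda/c$ are $o(\ell)$, so $\rho\le\ell^\varepsilon/2$. As $L\ge1/\varepsilon$, it follows that $\rho^j\le\lambda2^{-j}$ for $j>L$. On $\{X>L\}$ we have $Z^2\le X^4$, because $m\le L^2$. So this event contributes at most
$$
\lambda\sum_{j>L}j^42^{-j}=o(\lambda)=o(v).
$$
Thus (2) holds, and Lemma 3.2 gives
$$
\mathbb P(\mathcal E)\le o(1)+qe^{-(\frac12-\varepsilon-o(1))\min(A,B)}\to0. \qquad ∎
$$

Corrupted queries need no further estimate.

**Corollary 3.3.** *Let $x^0$ have $c$ ones and $\langle x^0,x^1\rangle=\alpha c$, with $\alpha\in(0,1)$ fixed. Then Theorem 3.1 holds with $\alpha^4\min(A,B)$ in place of $\min(A,B)$.*

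*Proof.* Now $\Delta=\alpha^2c^2$. Replace $t$ by $\alpha^2t$. This preserves the first two conditions in (2). It also preserves (3), from which the third was derived. ∎

**Remark 3.4.** Suppose that $\frac19\le\lambda\le2$ and $d^{3/2}/\log d\le k\ll d^2$. Then $10\le\kappa\le\frac{31}2$ and
$$
A\le\tfrac1{10}\sqrt d\,\log d\le\tfrac16\sqrt d\,\log(d/2)\le B.
$$
In this range the choice $\gamma=\frac{31}{64}$ gives (S) and [5, Corollary 3.2] with their original constant $\frac1{32}$. The values $d=128$ and $c=8$, used in most of the sparse simulations of [5], correspond to $\lambda=\frac12$, where $\kappa$ is smallest.

## 4. Dense and unbiased patterns

We now let the coordinates be i.i.d. and uniform on $\{-1,1\}$.

**Theorem 4.1.** *In the dense model with $x^0=x^1$, the algorithm is asymptotically correct and efficient if*

1. *$d\ll k\ll d^2$, and*
2. *$qe^{-\gamma d^2/k}\to0$ for some fixed $\gamma\in(0,\frac14)$.*

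The choice $\gamma=\frac18$ covers both regimes of (D), since $k^{-5/4}\le1/(8k)$ for large $k$.

*Proof.* Efficiency follows from (1). For every fixed query, $\Delta=d^2$ and $X$ is a sum of $d$ independent uniform signs, so $m=d$ and $v=2d(d-1)$. Take $t=1/(2k)$. Then $t\Delta=d^2/(2k)\to\infty$ and $tkv\le\Delta$.

Let $\xi$ be a standard Gaussian variable independent of $X$. Since $\cosh y\le e^{y^2/2}$,
$$
\mathbb Ee^{tX^2}=\mathbb Ee^{\sqrt{2t}\,\xi X}=\mathbb E\cosh^d\!\big(\sqrt{2t}\,\xi\big)\le\mathbb Ee^{td\xi^2}=(1-2td)^{-1/2}. \tag{5}
$$
As $td\to0$, we obtain $\log\mathbb Ee^{tZ}\le-td-\frac12\log(1-2td)\sim t^2d^2\sim t^2v/2$. Lemma 3.2 now gives
$$
\mathbb P(\mathcal E)\le o(1)+qe^{-(\frac14-o(1))d^2/k}\to0. \qquad ∎
$$

The next statement contains [5, Corollary 4.2].

**Corollary 4.2.** *Let $x^0\in\{-1,1\}^d$ satisfy $\langle x^0,x^1\rangle=\alpha d$, with $\alpha\in(0,1)$ fixed. Then Theorem 4.1 holds with $\alpha^4d^2/k$ in place of $d^2/k$.*

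*Proof.* Use the same argument with $\Delta=\alpha^2d^2$ and $t=\alpha^2/(2k)$. ∎

## 5. Tightness and counterexamples

Throughout this section $x^0=x^1$ and $d\ll k$, and $\Phi$ is the standard normal distribution function.

### 5.1. Sparse patterns

**Proposition 5.1.** *If the algorithm is asymptotically correct in the sparse model, then $A\to\infty$ and $\log q\le(1+o(1))\min(A/2,B)$.*

So the upper bound on $k$ in Theorem 3.1 is necessary. The bound on $\log q$ is optimal when $A\le B$, and optimal up to a factor $2$ in general.

*Proof.* We may fix a sequence of queries with $r\sim c$ along which the conditional error probability tends to $0$.

*Step 1: one large overlap.* The first pattern of a wrong class equals $1$ on the whole support of $x^0$ with probability $p^r$. Condition on the first patterns of all classes. If one of the wrong classes has this property, its score and $s_1$ are i.i.d. Therefore
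$$
\mathbb P(\mathcal E)\ge\tfrac12\big(1-(1-p^r)^{q-1}\big). \tag{6}
$$
This forces $(q-1)p^r\to0$, so $\log q\le(1+o(1))B$.

*Step 2: two classes.* Put $a=rp$. Expanding in the centered coordinates gives $\mathbb E(X-a)^{2j}=O(\lambda+\lambda^j)$ for fixed $j$. From $X^2-a^2=(X-a)^2+2a(X-a)$ we get
$$
\mathbb EZ^4\le16\,\mathbb E(X^2-a^2)^4=O(\lambda+\lambda^6)=O(\kappa v^2).
$$
By Lyapunov's central limit theorem, a sum of $b$ independent copies of $Z$, divided by $\sqrt{bv}$, is asymptotically standard normal if $\mathbb EZ^4/(bv^2)\to0$. This holds whenever $b\gg\kappa$. Since $\kappa\ll d\ll k$ and $(\Delta-m)^2/(kv)\sim A$,
$$
\mathbb P(s_2\ge s_1)=\Phi\big(-\sqrt{A/2}\,\big)+o(1). \tag{7}
$$
This forces $A\to\infty$.

*Step 3: many classes.* We use a standard blocking argument. Fix $\varepsilon,y>0$ and put $h=km+(1+\varepsilon)\Delta$. By Chebyshev's inequality $\mathbb P(s_1>h)\to0$, so correctness implies $\mathbb P(\max_{i\ge2}s_i\ge h)\to0$. By independence, $(q-1)\mathbb P(s_2\ge h)\to0$.

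Divide $\mathcal X^2$ into $N=\lceil(1+2\varepsilon)^2A/y^2\rceil$ blocks whose sizes differ by at most one. These sizes are of order $k/A=\kappa(k/d)^2\gg\kappa$. In each block, the sum of the centered squared overlaps thus exceeds $y\sqrt{kv/N}$ with probability $\Phi(-y)+o(1)$. If this happens in every block, then $s_2\ge h$, because $y\sqrt{Nkv}\sim(1+2\varepsilon)\Delta$. Hence $(q-1)(\Phi(-y)+o(1))^N\to0$, and
$$
\limsup\frac{\log q}{A}\le(1+2\varepsilon)^2\,\frac{-\log\Phi(-y)}{y^2}.
$$
The right-hand side tends to $\frac12$ as $y\to\infty$ and $\varepsilon\to0$. ∎

**Corollary 5.2.** *For every sequence $c$ with $c\to\infty$ and $c/d\to0$, there are $k$ and $q$ that satisfy the hypotheses of (S) but give $\liminf\mathbb P(\mathcal E)\ge\frac12$. If $c\ll d^{1/4}$, one may take $q=2$ and $k=\lceil d^{3/2}\rceil$.*

*Proof.* The derivations of (6) and (7) did not use correctness, and they hold for every sequence $r\sim c$. We have $1\ll B\ll d$. Take $k=\lfloor d^2/(96B)\rfloor$ and $q=\lceil e^{2B}\rceil$. Then $d\ll k\ll d^2$ and $qe^{-d^2/(32k)}\le qe^{-3B}\to0$. But $(q-1)p^r\to\infty$, so (6) gives the first claim.

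In the second example the hypotheses of (S) clearly hold, while $A\le c^2d/k\to0$. By (7), $\mathbb P(\mathcal E)\to\frac12$. ∎

**Remark 5.3.** These failures are not artifacts of ties or of duplicate patterns. In the first example, with ties broken at random, the symmetry in Step 1 shows that a wrong class is chosen with probability at least $\frac12-o(1)$. The choice ignores all coordinates outside the support of $x^0$. So that class contains a copy of $x^0$ with probability at most $k(1-p)^{d-r}$, which vanishes for $c\ge3\log d$. For smaller $c$ use the second example. There ties have vanishing probability by the central limit theorem, and $\mathcal X^2$ contains a copy with probability at most $kp^r\to0$.

One gap in the proof of (S) in [5] lies in the Lindeberg remainder. It is estimated as if the standardized coordinates had bounded third moments, whereas these moments are of order $\sqrt{d/c}$.

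### 5.2. Dense patterns

Here $\mathbb EZ^4\le16\,\mathbb EX^8=O(d^4)=O(v^2)$. Steps 2 and 3 therefore apply with $\kappa=2$ and $A=d^2/(2k)\sim\Delta^2/(kv)$. They show that asymptotic correctness requires $k\ll d^2$ and $\log q\le(\frac14+o(1))d^2/k$. The constant $\frac14$ in Theorem 4.1 is thus optimal.

## 6. Conclusion

With a common threshold, the analysis of the search needs only a variance for the correct class and one exponential moment for the others. For dense patterns this proves the theorem of Gripon, Löwe and Vermet in full and determines the sharp constant. For sparse patterns, where their statement has to be corrected, it gives the admissible class size and the order of the largest admissible $\log q$. We have not determined the sharp constant in the sparse regime $B<A$.

## References

[1] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. System Sci.* 66 (2003), 671–687.

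[2] M. Bakhshizadeh, A. Maleki and V. H. de la Peña. Sharp concentration results for heavy-tailed distributions. arXiv:2003.13819.

[3] R. Bogacz, M. W. Brown and C. Giraud-Carrier. Model of familiarity discrimination in the perirhinal cortex. *J. Comput. Neurosci.* 10 (2001), 5–23.

[4] A. Giorlandino, S. Goldt and A. Maillard. Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795.

[5] V. Gripon, M. Löwe and F. Vermet. Associative memories to accelerate approximate nearest neighbor search. arXiv:1611.05898. All statements and numbers quoted here refer to the arXiv text.

[6] A. Iscen, T. Furon, V. Gripon, M. Rabbat and H. Jégou. Memory vectors for similarity search in high-dimensional spaces. arXiv:1412.3328.

[7] S. V. Nagaev. Large deviations of sums of independent random variables. *Ann. Probab.* 7 (1979), 745–789.

[8] C. Yu, V. Gripon, X. Jiang and H. Jégou. Neural associative memories as accelerators for binary vector search. *Proceedings of COGNITIVE 2015*; hal-01311588.
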